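# Localized Multiple Kernel SVM Based on Multi-Stage Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Staged sampling methods train a multiple kernel SVM on a few small, adaptively selected samples, hoping to match the machine trained on all the data. We prove that its training risk can be matched on every training set if the output is allowed to be piecewise. Let the kernels be bounded and have finite total rank, and let $D$ be the dimension of the feature space. For the squared hinge loss, $k+1$ passes over the data, each keeping $\tilde O(D^3\epsilon^{-4/k})$ examples, give with high probability a classifier whose training risk exceeds that of the best function of norm at most $B$ by no more than $\epsilon$. Thus $O(\log(1/\epsilon))$ passes and $\tilde O(D^3)$ examples suffice. The bound $B$ enters only logarithmically, and nothing is assumed about separability, noise or conditioning. The same result holds for the logistic loss and each fixed $q$-norm soft margin loss, $1<q\le2$, with $O(\log(1/\epsilon))$ further passes. For the ordinary hinge loss the guarantee is weaker: it loses a factor $1+\gamma$, with sample size polynomial in $1/\gamma$.

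**INDEX TERMS** Multi-stage learning, multiple kernel SVM, localized classifier, streaming algorithm, learning rate.

## I. INTRODUCTION

A multiple kernel support vector machine (MKSVM) searches a sum of several kernel spaces [2], and training it on a large data set is expensive. Following the Markov sampling of Zou et al. [3], Gong et al. [1] proposed to work in stages: the current model selects a small sample, and that sample produces the next model. Their experiments show large savings. Their bounds, however, are stated in terms of the number of selected examples, and do not show that the quality of the full-data solution is retained.

Several other approaches retain it to within $\epsilon$, each at a price. The coresets of Munteanu et al. [4] and Mai et al. [5] have size polynomial in $1/\epsilon$ and in a parameter that is infinite for separable data. Alishahi et al. [6] found optimal sample sizes for regularized losses, which are again polynomial in $1/\epsilon$. Andoni et al. [7] showed that one-pass SVM training needs memory polynomial in $1/\epsilon$.

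Multi-pass methods depend only logarithmically on $1/\epsilon$, but their number of passes grows with other parameters. For logistic-type losses, the Newton methods of Marteau-Ferey et al. [8] and Carmon et al. [9] take a number of iterations polynomial in the norm $B$ of the solution. For hard margin SVM on $n$ points in dimension $D$, Assadi et al. [10] use $O(Dk)$ passes and $n^{1/k}\mathrm{poly}(D,\log n)$ memory. For linear programs, Liu et al. [11] use $\tilde O(\sqrt D)$ passes.

Methods that combine several models avoid this growth in special cases. Boosting needs $O(\log(1/\epsilon))$ rounds on separable data [12], and the noisy version of Chen et al. [13] loses a constant factor in the error. The omnipredictors of Gopalan et al. [14] lose only an additive $\epsilon$, but take $\mathrm{poly}(1/\epsilon)$ rounds.

This leaves the following problem. *On an arbitrary noisy training set, can logarithmically many stages, each keeping a number of examples polynomial in the dimension, match the risk of the full-data machine?*

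We answer it positively for the standard curved losses. The output is *localized*, in the spirit of Gönen and Alpaydın [15]: the input space is cut into a few cells, and each cell has its own function from the kernel space. The main step is a procedure that looks at a small sample and does one of two things. Either it finds a large region on which the training problem is well conditioned, or it finds a function correlated with the labels. Both outcomes reduce the same potential. Our contributions are as follows.

- For finite-rank kernels and the squared hinge loss, we reach excess training risk $\epsilon$ in $k+1$ passes with $\tilde O(D^3\epsilon^{-4/k})$ examples per pass. With $O(\log(1/\epsilon))$ passes, the logistic and $q$-norm losses are covered too. To our knowledge, no earlier method combines this additive guarantee with a number of passes independent of $D$ and $B$ and memory polynomial in $D$, $\log B$ and $\log(1/\epsilon)$.
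- For the hinge loss we obtain a $(1+\gamma)$-approximation plus $\epsilon$, in logarithmically many passes and with sample size polynomial in $D/\gamma$.
- For independent samples and the squared hinge loss, we derive a generalization bound with estimation term $\tilde O(D^3/n)$.

Several ingredients are borrowed. The exponential weights come from AdaBoost [16]. Merging points by score and retiring finished nodes come from branching-program boosting [17], [18]. The ellipsoid test adapts the outlier removal of Dunagan and Vempala [19], which Diakonikolas et al. [20] used to peel off regions under Massart noise. Reusing one sample for many boosting rounds appears in [21]. Foster et al. [22] showed that leaving the hypothesis class improves the dependence on $B$ in logistic regression, in the statistical and online settings.

Section II gives the formulation, Section III the algorithm and Section IV the theorems. Section V discusses their scope, and Section VI concludes. The proofs are in Appendix A.

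## II. MULTIPLE KERNEL SVM FORMULATION

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$, with $y_i\in\{-1,1\}$. Let $K_1,\dots,K_M$ be kernels with $K_p(x,x)\le1$ and given finite-dimensional feature maps $\Phi_p$. Put
$$\Phi=\big(1,\ \Phi_1/\sqrt M,\dots,\Phi_M/\sqrt M\big)\in\mathbb R^D,\qquad f_w=\langle w,\Phi\rangle ,$$
so that $\|\Phi(x)\|^2\le2$. For a loss $\phi$, the training risk is $\mathcal E_{\mathbf z}(g)=\frac1n\sum_i\phi(y_ig(x_i))$.

For kernel weights $d_p\ge0$ with sum one, MKSVM minimizes
$$\frac12\sum_{p=1}^M\frac{\|f_p\|_{K_p}^2}{d_p}+Cn\,\mathcal E_{\mathbf z}\Big(\sum_{p=1}^Mf_p\Big).\tag{1}$$
Comparison with zero shows that the solution is some $f_w$ with $\|w\|^2\le2CMn\phi(0)$. A classifier that competes with all $\|w\|\le B$, for $B$ of this size, therefore competes with (1) for every choice of weights, fixed or learned.

We need a curvature condition. In it, $t_a$ is the best constant prediction when the two labels have odds $e^{2a}$.

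**Definition 1:** Let $\Lambda\ge2$. A convex loss $\phi\ge0$ is *$\Lambda$-admissible* if for each $a\in\mathbb R$ there are $t_a\in\mathbb R$, $s_a\in(0,1]$, $c_a\in(0,\Lambda]$ and $\kappa_{1},\kappa_{-1}\in[0,1]$ with the following properties.

(i) For $y=\pm1$, the function
$$\ell_y(v)=c_a^{-1}e^{ya}\big[\phi(y(t_a+s_av))-\phi(yt_a)\big]$$
is $C^2$ on $[-1,1]$, with $\ell_y'(0)=-y$ and $\kappa_y\le\ell_y''\le8\kappa_y$ there.

(ii) Some label $\sigma$ has $\kappa_\sigma\ge1/\Lambda$.

(iii) $\phi(yt_a)\le\Lambda e^{-ya}$ and $|t_a|+\ln(1/s_a)\le\Lambda(1+|a|)$.

The dependence of $\ell_y$, $\kappa_y$ and $\sigma$ on $a$ is left implicit. Lemma 1 below shows that the $q$-norm soft margin loss $(1-t)_+^q$ of [23] is admissible for $1<q\le2$, with $\Lambda=4/(q-1)$. The case $q=2$ is the squared hinge loss. The logistic loss is admissible with $\Lambda=6$.

A *pass* reads $\mathbf z$ once, in an arbitrary order. Arithmetic is exact. We write $\|v\|_H=\sqrt{v^\top Hv}$, and $\tilde O$ hides factors polynomial in $\ln(BD/(\epsilon\delta))$, where $\delta$ is the failure probability.

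## III. ALGORITHM AND COMPLEXITY ANALYSIS

### A. MKSVM-MSL ALGORITHM

We call the method MKSVM based on multi-stage learning (MKSVM-MSL). Given $\epsilon,\delta,B$ and the number of stages $k$, set
$$\theta=\frac1{640\Lambda},\quad R=2\ln4+\frac2k\ln\frac{2\Lambda}\epsilon,\quad r=\Big\lceil\frac R{10\theta^2}\Big\rceil,\quad \bar a=k(R+1),$$
$$V=\lceil2\bar a/\theta^2\rceil+1,\quad Q=krV,\quad\lambda=\frac{\epsilon\,e^{-2\Lambda(1+\bar a)}}{2\Lambda QB^2},$$
$$T=\lceil2D\log_2(2/\lambda)\rceil,\quad L=16\Lambda T,\quad\zeta=\frac1{20\sqrt L},\quad T'=T+\lceil43/\zeta^2\rceil+1,$$
$$m=\lceil6\cdot10^6L^2\ln(8QT'/\delta)\rceil,\quad m_0=T'm,\quad N=r\lceil4Vm_0e^{2R}\rceil .$$

The algorithm maintains an *active set* $\mathcal A\subseteq\mathcal X$ and a *score* $F:\mathcal X\to\theta^2\mathbb Z$, both stored as rules that can be evaluated at any input. For $X\subseteq\mathcal X$ define the potential
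$$Z(X)=\frac1n\sum_{i:\,x_i\in X}e^{-y_iF(x_i)} .$$

**Algorithm 1 (MKSVM-MSL).** Start with $\mathcal A=\mathcal X$ and $F=0$. Perform the following stage $k$ times, stopping early if no training point is active.

1. Put $F_0=F$. In one pass, draw a pool of $N$ independent examples from the active training points, with probabilities proportional to $e^{-yF_0(x)}$.
2. Perform $r$ rounds, each using $N/r$ unused pool examples.
   - Let $\mathcal B=\{x\in\mathcal A:|F(x)-F_0(x)|<R\}$. Split it into *groups* $X_a=\{x\in\mathcal B:F(x)=a\}$.
   - Accept each of the examples independently with probability $\mathbf 1_{\mathcal B}(x)\,e^{-y(F(x)-F_0(x))-R}$.
   - For every group with at least $m_0$ accepted examples, run Algorithm 2 on the first $m_0$ of them, obtaining $\Omega$ and $h$. Record $X_a\cap\Omega$ as a *cell*, remove it from $\mathcal A$, and add $h$ to $F$ on $X_a\setminus\Omega$. All groups are updated simultaneously.
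3. Replace $F$ by $(F+F_0)/2$, rounded to the nearest point of $\theta^2\mathbb Z$.

Finally, on each cell set $g=t_a+s_af_u$, where $u$ is the minimizer, or near-minimizer, of $J_\Omega$ computed in Proposition 3. On the remaining active set put $g(x)=t_{F(x)}$.

The accepted examples of a group follow the distribution $\nu$ on its training points that is proportional to $e^{-ya}$. For a region $\Omega$, define
$$J_\Omega(u)=\mathbb E_\nu[\ell_y(f_u(x))\mathbf 1_\Omega(x)]+\frac\lambda2\|u\|^2,\qquad H_\Omega=\mathbb E_\nu[\kappa_y\Phi\Phi^\top\mathbf 1_\Omega]+\lambda I .$$

**Algorithm 2 (localization of one group).** Start with $\Omega=\mathcal X$, $u=0$ and $A=I$. At each iteration take a new batch of $m$ examples. Form estimates $\hat H$ of $H_\Omega$ and $\hat\nabla$ of $\nabla J_\Omega(u)$ by replacing $\mathbb E_\nu$ with the batch average. Then apply the first case that fits.

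- **(a)** Suppose $A^{1/2}\hat HA^{1/2}$ has a unit eigenvector $v$ with eigenvalue at most $1/4$. Put $b=A^{1/2}v$ and $A\leftarrow A+bb^\top$. Discard from $\Omega$ all $x$ with $\|\Phi(x)\|_A^2>L$.
- **(b)** Suppose $\|\hat\nabla\|_{\hat H^{-1}}>\zeta$. Put
$$u\leftarrow u-\frac\zeta{16}\,\frac{\hat H^{-1}\hat\nabla}{\|\hat\nabla\|_{\hat H^{-1}}},$$
and discard from $\Omega$ all $x$ with $|f_u(x)|>1/2$.
- **(c)** Otherwise stop.

For a discarded point, let $U(x)$ be the value of $f_u(x)$ at the moment it was discarded. On the current $\Omega$, let $U=f_u$. Return $\Omega$ and the function $h$ obtained by rounding $\theta\,(U-\sigma/(16\Lambda))$ to the nearest point of $\theta^2\mathbb Z$.

Ties are broken by a fixed rule. If Algorithm 2 uses up its $T'$ batches without stopping, the whole algorithm fails and returns $g=0$.

### B. COMPLEXITY ANALYSIS

A pool can be drawn in one pass with $N$ independent weighted reservoirs of size one. The work between passes is polynomial in $N$.

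Each run of Algorithm 2 is described by $O(L)$ vectors in $\mathbb R^D$, and there are at most $Q$ runs. For a fixed loss, the classifier therefore occupies $\tilde O(D^2)$ numbers and is evaluated in $\tilde O(D^2)$ operations. Neither $N$ nor the size of the classifier depends on $n$, except through the choice of $\epsilon$ and $B$.

## IV. THEORETICAL ANALYSIS OF MKSVM-MSL

Throughout, the kernels are as in Section II, $B\ge1$ and $0<\epsilon,\delta\le1/2$.

**Theorem 1:** Let $\phi$ be $\Lambda$-admissible and $1\le k\le\lceil\ln(\Lambda/\epsilon)\rceil$. For every training set, Algorithm 1 returns, with probability at least $1-\delta$, a function $g$ with
$$\mathcal E_{\mathbf z}(g)\le\min_{\|w\|\le B}\mathcal E_{\mathbf z}(f_w)+\epsilon .$$
It makes at most $k$ sampling passes, each keeping
$$N=O\Big(\Lambda^{10}D^3\Big(\frac{2\Lambda}\epsilon\Big)^{4/k}\ln^6\frac{\Lambda BD}{\epsilon\delta}\Big)$$
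examples. It then makes one further pass for the squared hinge loss, or $O(\ln(\Lambda/\epsilon))$ further passes in general. The input space splits into $O(\Lambda^4\ln^2(\Lambda/\epsilon))$ parts, on each of which $g$ is linear in $\Phi$.

**Theorem 2:** Let $\phi$ be the hinge loss and $0<\gamma\le1$. There is an algorithm that makes $O\big(\ln\frac{\ln(9B)}{\gamma\epsilon}\big)$ passes, keeps $\gamma^{-10}D^3\,\mathrm{polylog}\frac{BD}{\gamma\epsilon\delta}$ examples per pass, and returns, with probability at least $1-\delta$, a function $g$ with
$$\mathcal E_{\mathbf z}(g)\le(1+\gamma)\min_{\|w\|\le B}\mathcal E_{\mathbf z}(f_w)+\epsilon .$$

For a distribution $\rho$, let $\mathcal E$ be the expected risk and $f_\rho(x)=\mathbb E[y\mid x]$. Let $\pi$ denote clipping to $[-1,1]$.

**Theorem 3:** Let $\mathbf z$ consist of $n\ge2$ independent samples from $\rho$, and let $\phi$ be the squared hinge loss. Run Algorithm 1 with $\epsilon=\delta=1/n$ and $k=\lceil\ln n\rceil$. Then
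$$\mathbb E\,\mathcal E(\pi g)-\mathcal E(f_\rho)\le2\inf_{\|w\|\le B}\big[\mathcal E(f_w)-\mathcal E(f_\rho)\big]+O\Big(\frac{D^3\ln^8(nBD)}n\Big).$$

**Remark 1:** (i) Take the squared hinge loss, $\epsilon=1/n$ and $B$ as in Section II. In $k+1$ passes with $\tilde O(D^3n^{4/k})$ examples each, the total training loss of the full-data MKSVM is matched to within one unit. The number of passes does not depend on the number of kernels, their ranks or $C$.

(ii) The output is not a single $f_w$. On separable data, a single $f_w$ of very small risk would solve a linear feasibility problem. Theorem 1 does not do this, so it does not improve the bounds of [10] and [11] for that task.

## V. DISCUSSIONS

**Kernels of infinite rank.** Suppose each competing function is within $\tau$ of some $f_w$ with $\|w\|\le B$, uniformly on the data. Then Theorem 1 holds against it, with an extra error of $\tau$ times the Lipschitz constant of $\phi$ on the relevant range. For Gaussian kernels on a bounded domain, truncated Taylor features provide such approximations. A finer truncation increases $D$, but not the number of passes.

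**Limits of the results.** The hinge loss has no curvature on $(-1,1)$, and Theorem 2 pays for this with the factor $1+\gamma$. We have not obtained the purely additive bound of Theorem 1 for it. We do not claim that the exponents $3$ and $4/k$ are optimal. The constants are far too large for direct use, and we report no experiments.

## VI. CONCLUSION

For finite-rank kernels and admissible losses, a few stages of sample selection recover the training risk of the full-data MKSVM on every data set. The price is a piecewise classifier and a sample size cubic in the dimension. Two questions remain: whether nearly linear sample size suffices, and whether the factor $1+\gamma$ can be removed for the hinge loss.

## APPENDIX A

**Lemma 1:** The loss $(1-t)_+^q$, $1<q\le2$, is admissible with $\Lambda=4/(q-1)$. The loss $\ln(1+e^{-t})$ is admissible with $\Lambda=6$.

*Proof:* By symmetry take $a\ge0$. For the first loss write $\beta=q-1$, and set
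$$t_a=\tanh(a/\beta),\quad s_a=\frac{1-t_a}2,\quad c_a=qs_a(1+t_a)^\beta e^{-a}\le2,\quad\chi=e^{-2a/\beta}.$$
Differentiation gives $\ell_1'(v)=-(1-v/2)^\beta$ and $\ell_{-1}'(v)=(1+\chi v/2)^\beta$ on $[-1,1]$. Hence $\ell_1''\in[\beta/3,\beta]$ and $\ell_{-1}''\in[\beta\chi/3,\beta\chi]$. Take $\kappa_1=\beta/3$ and $\kappa_{-1}=\beta\chi/3$. Condition (iii) follows from $1/s_a=1+e^{2a/\beta}$, $1-t_a\le2e^{-2a/\beta}$ and $1+t_a\le2$.

For the logistic loss set $t_a=2a$, $s_a=1$ and $c_a=1/(2\cosh a)$. Then $\ell_y'(0)=-y$ and $\ell_y''(0)=1/(1+e^{-2ya})$. Since $|\phi'''|\le\phi''$, the ratio $\ell_y''(v)/\ell_y''(0)$ lies in $[1/e,e]$ for $|v|\le1$. Take $\kappa_y=\ell_y''(0)/e$. Condition (iii) follows from $\ln(1+v^2)\le v$ for $v\ge0$. ∎

**Lemma 2** (Pinelis [24])**:** If $\xi_1,\dots,\xi_m$ are independent, have mean zero and satisfy $\|\xi_i\|\le c$ in a Hilbert space, then
$$P\Big\{\Big\|\frac1m\sum_i\xi_i\Big\|\ge t\Big\}\le2e^{-mt^2/(2c^2)} .$$

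**Proposition 1:** Given independent samples from $\nu$, Algorithm 2 stops with probability at least $1-\delta/(2Q)$ in a state where
$$\mathbb E_\nu\big[e^{-yh(x)}\mathbf 1\{x\notin\Omega\}\big]\le1-20\theta^2,\qquad|h|\le2\theta,\tag{2}$$
and
$$\tfrac12\hat H\preceq H_\Omega\preceq\tfrac32\hat H,\qquad\|\nabla J_\Omega(u)\|_{\hat H^{-1}}\le\tfrac54\zeta,\tag{3}$$
$$\|\Phi(x)\|_{\hat H^{-1}}\le2\sqrt L,\qquad|f_u(x)|\le\tfrac12\qquad(x\in\Omega).\tag{4}$$

*Proof:* **Step 1: accuracy of the batches.** At the start of each iteration, $\|\Phi\|_A^2\le L$ and $|f_u|\le1/2$ on $\Omega$. So the summands of $A^{1/2}\hat HA^{1/2}$ have Frobenius norm at most $L$, apart from the exact ridge term. Since $|\ell_y'|\le5$ on $[-1/2,1/2]$, those of $A^{1/2}\hat\nabla$ have norm at most $5\sqrt L$. Centering at most doubles these bounds.

Each batch is independent of the current state. Lemma 2 and a union bound over $T'$ batches show that, with probability at least $1-\delta/(2Q)$, every batch used satisfies
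$$\|A^{1/2}(\hat H-H_\Omega)A^{1/2}\|\le\tfrac18,\qquad\|\hat\nabla-\nabla J_\Omega(u)\|_A\le\tfrac\zeta8 .\tag{5}$$
Assume (5) from now on. In cases (b) and (c) we have $\hat H\succeq A^{-1}/4$. This gives (4), the matrix inequalities in (3), and $\|\hat\nabla-\nabla J_\Omega(u)\|_{\hat H^{-1}}\le\zeta/4$. In case (c), the gradient bound in (3) follows.

**Step 2: case (a) occurs at most $T$ times.** Each occurrence doubles $\det A$, and (5) gives
$$\lambda\|b\|^2\le b^\top H_\Omega b\le3/8 .$$
After $j$ occurrences, $\lambda\operatorname{tr}A\le D+j$. The arithmetic–geometric mean inequality yields
$$2^{j/D}\le\frac{1+j/D}\lambda\le\frac2\lambda\,2^{j/(2D)},$$
so $j\le T$.

**Step 3: case (a) discards little mass with label $\sigma$.** Let $\mu_1$ be the $\nu$-mass of examples with label $\sigma$ discarded in case (a). Consider the nonnegative quantity $\operatorname{tr}(AH_\Omega)$, which starts at no more than $2+D$. Each update of $A$ raises it by at most $3/8$, and discarding points never raises it. The discards in case (a) lower it by at least $L\kappa_\sigma\mu_1$ in total. Therefore
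$$L\mu_1/\Lambda\le2+D+3T/8\le2T,$$
which gives $\mu_1\le1/8$.

**Step 4: case (b) occurs at most $43/\zeta^2$ times.** By (4), one update changes $f_u$ on $\Omega$ by at most $1/160$. Thus $|U|\le1$ throughout, and along the update the Hessian of $J_\Omega$ is at most $8H_\Omega\preceq12\hat H$. Consequently $J_\Omega$ falls by at least
$$\frac\zeta{16}\cdot\frac{3\zeta}4-6\Big(\frac\zeta{16}\Big)^2=\frac{3\zeta^2}{128}.$$

Now put $W=\mathbb E_\nu\,\ell_y(U(x))+\frac\lambda2\|u\|^2$. Discarded points keep their values of $U$, so discarding does not change $W$. An update of $u$ changes $W$ and $J_\Omega$ by the same amount. Initially $W=0$, and always $W\ge-\mathbb E_\nu[yU]\ge-1$. The claimed count follows, so the procedure stops within $T'$ batches.

**Step 5: progress.** Let $\mu_2$ be the mass of examples with label $\sigma$ discarded in case (b), and let $\mu_3$ be the mass of the final $\Omega$. We have $W\le0$ and $\ell_y(U)\ge-yU+\kappa_yU^2/2$. Points discarded in case (b) have $|U|>1/2$, so
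$$\mathbb E_\nu[yU]\ge\tfrac12\mathbb E_\nu[\kappa_yU^2]\ge\frac{\mu_2}{8\Lambda}.$$
By Step 3,
$$\mathbb E_\nu[y\sigma]\le2(\mu_1+\mu_2+\mu_3)-1\le2(\mu_2+\mu_3)-\tfrac34 .$$
Rounding changes $h$ by at most $\theta^2$, and $3/(64\Lambda)=30\theta$. Hence $|h|\le2\theta$ and
$$\mathbb E_\nu[yh]\ge\frac{\theta\mu_2}{8\Lambda}-\frac\theta{16\Lambda}\Big(2\mu_2+2\mu_3-\frac34\Big)-\theta^2=29\theta^2-\frac{\theta\mu_3}{8\Lambda}.$$
Finally, $1/2\le e^{-yh}\le1-yh+h^2$. So the expectation in (2) is at most
$$1-\mathbb E_\nu[yh]+4\theta^2-\mu_3/2\le1-25\theta^2 .\qquad∎$$

**Proposition 2:** In Algorithm 1, $|F|\le\bar a$ throughout, and at most $Q$ cells are created. With probability at least $1-\delta$, every run of Algorithm 2 satisfies (2)–(4), $Z(\mathcal A)\le1$ throughout, and the final potential satisfies $Z(\mathcal A)\le\epsilon/(2\Lambda)$.

*Proof:* A point that leaves $\mathcal B$ is not updated in later rounds of that stage. So one stage changes $F$ by at most $R+1$, and $|F|\le\bar a$. There are then at most $V$ groups per round, and at most $Q$ in all.

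Fix a stage. Let $Z_0$ be its initial potential and $\nu_0$ the law of its pool. A new pool example is accepted into $X_a$ with probability $e^{-R}Z(X_a)/Z_0$. Conditionally on the past and on which positions are accepted into $X_a$, these examples are independent with the required law $\nu$.

Call a group *heavy* if $Z(X_a)\ge e^{-R}Z_0/(2V)$. Such a group receives at least $2m_0$ examples in expectation. By the Chernoff bound, it receives fewer than $m_0$ with probability at most $e^{-m_0/4}\le\delta/(2Q)$. Take a union bound over all groups of all stages, together with Proposition 1. With probability at least $1-\delta$, every heavy group is processed and every run satisfies (2)–(4). We work on this event.

By (2), no round increases $Z(\mathcal A)$ or $Z(\mathcal B)$. While $Z(\mathcal B)\ge e^{-R}Z_0$, heavy groups carry at least half of $Z(\mathcal B)$, so a round multiplies it by at most $1-10\theta^2$. After $r$ rounds, writing $\xi=y(F(x)-F_0(x))$, we therefore have
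$$\mathbb E_{\nu_0}[e^{-\xi}\mathbf 1_{\mathcal A}]\le1,\qquad\mathbb E_{\nu_0}[e^{-\xi}\mathbf 1_{\mathcal B}]\le e^{-R}.$$

The Cauchy–Schwarz inequality gives $\mathbb E_{\nu_0}[e^{-\xi/2}\mathbf 1_{\mathcal B}]\le e^{-R/2}$. On $\mathcal A\setminus\mathcal B$ we have $|\xi|\ge R$, and hence $e^{-\xi/2}\le e^{-R/2}(1+e^{-\xi})$. After the averaging and rounding that end the stage, the potential is thus at most
$$e^{\theta^2}Z_0\,\mathbb E_{\nu_0}[e^{-\xi/2}\mathbf 1_{\mathcal A}]\le4e^{-R/2}Z_0=\Big(\frac\epsilon{2\Lambda}\Big)^{1/k}Z_0 .$$
The potential starts at $1$, and the result follows. ∎

**Proposition 3:** Suppose (3) and (4) hold for a cell. Then $O(\ln(\Lambda/\epsilon))$ passes produce a vector at which $J_\Omega$ is within $\epsilon/(4\Lambda Q)$ of its minimum over $\mathbb R^D$. For the squared hinge loss, one pass gives the exact minimizer. All cells can share the same passes.

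*Proof:* Extend $\ell_y$ from $[-1,1]$ to a $C^2$ function on $\mathbb R$ by keeping its second derivative constant beyond each endpoint. Let $\tilde J$ be the resulting version of $J_\Omega$. By (3), its Hessian lies everywhere between $\hat H/2$ and $12\hat H$.

Let $u^*$ minimize $\tilde J$, and let $u_0$ be the vector at which Algorithm 2 stopped. Strong convexity and (3) give $\|u^*-u_0\|_{\hat H}\le5\zeta/2$. By (4),
$$|f_{u^*}|\le\tfrac12+5\zeta\sqrt L=\tfrac34\quad\text{on }\Omega .$$
So $\tilde J=J_\Omega$ on the ball $\|u-u^*\|_{\hat H}\le5\zeta/2$. As $J_\Omega$ is convex, $u^*$ is also its global minimizer.

The iteration $u_{j+1}=u_j-\frac1{12}\hat H^{-1}\nabla\tilde J(u_j)$ contracts $\|u_j-u^*\|_{\hat H}$ by the factor $23/24$. It stays in that ball, and
$$J_\Omega(u_j)-J_\Omega(u^*)\le6\|u_j-u^*\|_{\hat H}^2\le(23/24)^{2j}.$$
Since $\ln Q=O(\ln(\Lambda/\epsilon))$, the stated number of iterations suffices.

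Each expectation under $\nu$ is a ratio of two sums over $\mathbf z$. The stored rules identify the groups and the cell of each example, so one pass computes these sums for all cells. For the squared hinge loss $\tilde J$ is quadratic, and one pass collects its normal equations. ∎

*Proof of Theorem 1:* Work on the event of Proposition 2, and fix $w$ with $\|w\|\le B$. For a cell $X_a\cap\Omega$, Definition 1 gives
$$\frac1n\sum_{i:\,x_i\in X_a\cap\Omega}\phi\big(y_i(t_a+s_af_u(x_i))\big)=c_aZ(X_a)\Big(J_\Omega(u)-\frac\lambda2\|u\|^2\Big)+\text{const}.$$
Here the constant does not depend on $u$, and $Z(X_a)\le1$ is the potential of the group when the cell was created.

The first coordinate of $\Phi$ is $1$, so $f_w=t_a+s_af_{u'}$ with $u'=(w-t_ae_1)/s_a$. Condition (iii) gives $\|u'\|\le Be^{\Lambda(1+\bar a)}$. By Proposition 3, this cell contributes to $\mathcal E_{\mathbf z}(g)-\mathcal E_{\mathbf z}(f_w)$ at most
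$$\Lambda\Big(\frac\epsilon{4\Lambda Q}+\frac\lambda2\|u'\|^2\Big)\le\frac\epsilon{2Q}.$$
The cells are disjoint, so together they contribute at most $\epsilon/2$.

On the remaining active set, condition (iii) bounds the loss of $g$ by $\Lambda Z(\mathcal A)\le\epsilon/2$, while the loss of $f_w$ is nonnegative. This proves the risk bound.

Finally, $kr$ and $V$ are $O(\Lambda^2\ln(\Lambda/\epsilon))$, and $g$ has at most $Q+V$ parts. Also $L=O(\Lambda^2D\ln(\Lambda B/\epsilon))$, $m_0=O(L^3\ln(QL/\delta))$ and $e^{2R}=256(2\Lambda/\epsilon)^{4/k}$. Substitution gives the bound on $N$. ∎

*Proof of Theorem 2:* Put $\epsilon'=\epsilon/3$ and $q=1+\ln(1+\gamma)/\ln(3B/\epsilon')$. Apply Theorem 1 to the loss $(1-t)_+^q$, with accuracy $\epsilon'$, $\Lambda=4/(q-1)$ and the largest allowed $k$. This gives the stated numbers of passes and examples.

Every $v\ge0$ satisfies $v\le\epsilon'+(\epsilon')^{1-q}v^q$. The hinge loss of $f_w$ is at most $3B$ at every point. Writing $\mathcal E_{\mathbf z}$ for the hinge risk, we obtain
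$$\mathcal E_{\mathbf z}(g)\le\epsilon'+(\epsilon')^{1-q}\big[(3B)^{q-1}\mathcal E_{\mathbf z}(f_w)+\epsilon'\big]\le(1+\gamma)\mathcal E_{\mathbf z}(f_w)+3\epsilon'.\qquad∎$$

*Proof of Theorem 3:* We use the compression argument of [25]. Clipping does not increase the squared hinge loss, and $\phi(y\,\pi g)=(y-\pi g)^2$. We may assume $kN\le n/2$, since otherwise the bound is trivial.

The cells and the final score are determined by the ordered list of at most $kN$ pool examples and their acceptance bits. Since
$$0=J_\Omega(0)\ge J_\Omega(u^*)\ge-\sqrt2\,\|u^*\|+\frac\lambda2\|u^*\|^2,$$
each final coefficient vector has norm at most $3/\lambda$. Rounding these vectors to a $1/(2n)$-net changes $g$ by at most $1/n$ everywhere. The rounded classifier thus has a description consisting of indices, bits and net points. There are at most $e^P$ descriptions, where
$$P=O\big(kN\ln n+QD\ln(n/\lambda)\big)=O\big(D^3\ln^8(nBD)\big).$$

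Fix a description and condition on the examples it names. Its clipped function $g'$ is then fixed. On the other examples, the variables
$$\xi_i=(y_i-g'(x_i))^2-(y_i-f_\rho(x_i))^2$$
are independent, with $|\xi_i|\le4$ and $\mathbb E\xi_i^2\le16\,\mathbb E\xi_i$. By Bernstein's inequality, their expectation is at most twice their average plus $O(t/n)$, with probability at least $1-e^{-t}$.

Take $t=P+\ln n$ and a union bound over descriptions. Restoring the named examples and undoing the rounding costs $O(kN/n)$. Combining this with Theorem 1, for any fixed $w$ with $\|w\|\le B$,
$$\mathcal E(\pi g)-\mathcal E(f_\rho)\le2\big[\mathcal E_{\mathbf z}(f_w)-\mathcal E_{\mathbf z}(f_\rho)\big]+O(P/n)$$
with probability at least $1-2/n$. On the exceptional event, the left side is at most $4$ and the bracket is at least $-4$. Taking expectations and then the infimum over $w$ completes the proof. ∎
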